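\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{constraint}{Constraint}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\Kc}{\mathsf{K}_{\mathsf{c}}}
\newcommand{\Fa}{\mathbb{F}_{\mathsf{a}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Sbar}{\overline{\mathcal{S}_n}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{A Short Proof of the Achievable Bound for Distributed Linearly
Separable Computation with Arbitrary Heterogeneous Data Assignment}
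\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed linearly separable computation, a master wants $\Kc$ linear
combinations of $\Ksf$ messages. Each of $\Nsf$ workers knows a prescribed
subset of the messages and may send $\Csf$ linear combinations of them. For
tasks with uniformly random coefficients over a large finite field, Zhang,
Wan, Cheng, Shao and Caire proved that $\Kc=\min\{\Csf(\Nsf-t),\Ksf\}$ is
achievable with high probability, where $t$ is determined by the large
all-zero submatrices of the assignment matrix. Most of their proof is spent on
the invertibility of a matrix built from two nested null spaces. This paper
gives a short proof in which that matrix does not appear. We first solve the
task as if certain workers knew every message, and then cancel the unavailable
messages by row operations, one worker at a time. Each step turns a uniformly
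random matrix into a uniformly random matrix with more prescribed zeros, so a
single lemma covers all steps. Apart from linear algebra, only Hall's marriage
theorem is used. For integer $\Csf$ and a field of size $\asf\geq\Csf\Nsf$,
the error probability is at most $\Csf\Nsf(\Nsf-1)/\asf$, whereas the earlier
estimate contains the factor $(\Csf\Nsf)!$. We also include the converse for
linear schemes and the extension to fractional communication costs.
\end{abstract}

\section{Introduction}
A large computation is often spread over workers that each store part of the
data, and the traffic from these workers to the master can dominate its cost.
When the desired output is linear in the workers' intermediate results, coding
can reduce this traffic. Gradient coding~\cite{tandon} treats one linear
combination and Short-Dot~\cite{shortdot} treats a linear transform.
Distributed linearly separable computation~\cite{wan} covers both: the master
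asks for $\Kc$ linear combinations of $\Ksf$ messages, one message per dataset.

\subsection{Overview of earlier work}
Earlier results may be grouped by whether the data assignment can be chosen.
\begin{itemize}
\item \emph{Designed assignment.} Under the cyclic assignment, random tasks
are studied in~\cite{wan}. Prescribed tasks are handled without error
in~\cite{mathew}, where every dataset is stored by at least $\Kc$ workers.
\item \emph{Given assignment, $\Kc=1$.} Jahani-Nezhad and
Maddah-Ali~\cite{jahani} determined the optimal cost of linear gradient codes
in terms of the smallest number of copies of a dataset.
\item \emph{Given assignment, $\Kc\geq1$.} Cheng et al.~\cite{cheng} proposed
a null-space scheme for assignments that meet a Hall-type condition. Zhang,
Wan, Cheng, Shao and Caire~\cite{zhang} then proved an achievable bound and a
converse bound for every assignment. Their scheme has since been used as a
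component of secure hierarchical computation~\cite{hier}.
\end{itemize}
The achievable bound is the main theorem of~\cite{zhang}, and we know of no
earlier proof of it other than the original one. That proof fixes the task,
constructs the encoders through two nested null-space computations, and then
shows that a determinant of rational functions does not vanish identically.

\subsection{Main contributions}
The bounds on $\Kc$ in this paper are those of~\cite{zhang}. What is new is
the achievability proof and the error estimate it yields.
\begin{itemize}
\item \textbf{Integer communication costs.} For a uniformly random task and
any assignment, we derive the achievable bound from a Vandermonde
factorization and one elimination lemma. The error probability is at most
$\Csf\Nsf(\Nsf-1)/\asf$ over every field of size $\asf\geq\Csf\Nsf$.
\item \textbf{Fractional communication costs.} Let $\Csf=p/q$, and let the task
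consist of uniformly random combinations of message pieces, as
in~\cite{zhang}. The same proof then gives error probability at most
$p\Nsf(\Nsf-1)/\asf$ for $\asf\geq p\Nsf$.
\end{itemize}
Section~\ref{sub:compare} compares the two proofs and identifies the ideas
taken from earlier work.

\subsection{Notation convention}
We keep the symbols of~\cite{zhang} where possible. Thus $[n]=\{1,\ldots,n\}$,
and $\Fa$ is the field with $\asf$ elements. The submatrix of $\mb M$ on rows
$\Gc$ and columns $\Qc$ is $\mb M(\Gc,\Qc)$, where a dot stands for all
indices. Semicolons denote vertical stacking. A random object is called
\emph{uniform} if it is uniformly distributed.

\section{System Model and Related Results}
\subsection{Problem formulation}
A $(\Ksf,\Nsf,\Csf)$ system has $\Ksf$ datasets, $\Nsf$ workers and one master.
Dataset $k$ determines a message $W_k$, which is a row of $\Lsf$ symbols of
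$\Fa$. We put $\mb W=[W_1;\ldots;W_\Ksf]$. The assignment is an
$\Nsf\times\Ksf$ matrix $\mb A$ whose $(n,k)$ entry is $*$ if worker $n$ stores
dataset $k$, and $0$ otherwise. Every row and every column contains a $*$. We
write $\Sbar$ for the set of datasets that worker $n$ lacks.

The master wants $\mb F_1\mb W$, where the task matrix $\mb F_1$ is uniform on
$\Fa^{\Kc\times\Ksf}$ and $\Kc\leq\Ksf$. Until Section~\ref{sec:frac}, the
communication cost $\Csf$ is a positive integer. (For $\Csf=0$ all bounds below
reduce to the trivial value $\Kc=0$.)

\emph{1) Computing Phase:} Worker $n$ sends $\mb E_n\mb W$, where $\mb E_n$ is
a $\Csf\times\Ksf$ matrix with $\mb E_n(.,\Sbar)=\mb 0$. Zero rows are allowed.
The encoding matrix is $\mb E=[\mb E_1;\ldots;\mb E_\Nsf]$.

\emph{2) Decoding Phase:} The master outputs $\mb D\mb E\mb W$ for a
$\Kc\times\Csf\Nsf$ matrix $\mb D$. Both $\mb D$ and $\mb E$ may depend on
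$\mb F_1$. The error probability is
$\varepsilon=\Pr\{\mb F_1\neq\mb D\mb E\}$.

\textbf{Objective.} The dimension $\Kc$ is \emph{achievable} if such linear
schemes exist with $\varepsilon\to0$ as $\asf\to\infty$.\footnote{The
definition in~\cite{zhang} assumes a sufficiently large field and writes the
limit in $\Lsf$. The error event does not involve $\Lsf$, and the limit taken
in the proofs of~\cite{zhang} is $\asf\to\infty$, as here.} Given $\mb A$ and
$\Csf$, we wish to bound the largest achievable dimension $\Kc^\star$.

\subsection{Review of related results}
We need two classical facts. The first is the only result that we quote without
proof.

\begin{thm}[Hall~\cite{hall}]\label{thm:hall}
Let some positions of a matrix be marked. Suppose that, for every set $\Qc$ of
columns, at least $|\Qc|$ rows have a marked position in a column of $\Qc$.
Then one can select a marked position in each column so that no two lie in the
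same row.
\end{thm}

The second is a form of the link between matchings and rank~\cite{edmonds}.

\begin{lem}\label{lem:diag}
Let an $s\times s$ random matrix over $\Fa$ have independent entries, and let
its diagonal entries be uniform. Then it is singular with probability at most
$s/\asf$.
\end{lem}
\begin{proof}
Let $u_j$ be the $j$th diagonal entry and $\Delta_j$ the $j$th leading
principal minor, with $\Delta_0=1$. Then $\Delta_j=u_j\Delta_{j-1}+w_j$, where
$\Delta_{j-1}$ and $w_j$ do not involve $u_j$. Hence
$\Pr\{\Delta_{j-1}\neq0,\ \Delta_j=0\}\leq1/\asf$. If $\Delta_s=0$, one of
these $s$ events occurs.
\end{proof}

\section{Main Results}
\subsection{Converse and achievable bounds}
Following~\cite{zhang}, collect the large all-zero submatrices of $\mb A$ in
the family
\begin{align}
\Zc=\{(\Gc,\Qc):\ \Gc\subseteq[\Nsf],\ \Qc\subseteq[\Ksf],\
\mb A(\Gc,\Qc)=\mb 0,\ \Csf|\Gc|+|\Qc|>\Csf\Nsf\},\label{eq:Z}
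\end{align}
where $\Gc$ may be empty, and define
\begin{align}
\alpha=\max_{(\Gc,\Qc)\in\Zc}|\Gc|,\qquad
\Gc'=\bigcup_{(\Gc,\Qc)\in\Zc}\Gc,\qquad
t=\max_{k\in[\Ksf]}\bigl|\{n\in\Gc':k\in\Sbar\}\bigr|.\label{eq:par}
\end{align}
We set $\alpha=0$ if $\Zc$ is empty. The next three statements concern the
model of Section~II, with an arbitrary assignment and integer $\Csf$. They are
Theorems 3--5 of~\cite{zhang}, with the estimate~\eqref{eq:err} added.

\begin{thm}[Converse bound]\label{thm:conv}
Every achievable dimension satisfies $\Kc\leq\min\{\Csf(\Nsf-\alpha),\Ksf\}$.
\end{thm}

\begin{thm}[Achievable bound]\label{thm:ach}
The dimension $\Kc=\min\{\Csf(\Nsf-t),\Ksf\}$ is achievable. More precisely,
over every field of size $\asf\geq\Csf\Nsf$ there is a scheme for this
dimension with
\begin{align}
\varepsilon\ \leq\ \frac1\asf\sum_{n\notin\Gc'}|\Sbar|\ \leq\
\frac{\Csf\Nsf(\Nsf-1)}{\asf}.\label{eq:err}
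\end{align}
\end{thm}

These are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}, respectively.
Together they give the following.

\begin{thm}[Optimality]\label{thm:opt}
If $t=\alpha$, then $\Kc^\star=\min\{\Csf(\Nsf-\alpha),\Ksf\}$.
\end{thm}

\subsection{Comparison with earlier arguments}\label{sub:compare}
The scheme of~\cite{zhang} has the form $\mb E_n=\mb S_n[\mb F_1;\mb F_2]$. It
draws $\mb S_n$ at random for $n\in\Gc'$, solves for the virtual demand
$\mb F_2$, and takes the other $\mb S_n$ from null spaces that depend on
$\mb F_2$. One must then prove that $[\mb S_1;\ldots;\mb S_\Nsf]$ is
invertible. This takes two rounds of Cramer's rule, three applications of the
Schwartz--Zippel lemma with their degree estimates, and a nonvanishing point
constructed separately for $|\Gc'|=t$ and $|\Gc'|>t$. The resulting error bound
contains $(\Csf\Nsf)!$.

We use a different scheme, in which the workers outside $\Gc'$ are treated in
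succession. Each step is a row operation and is therefore automatically
invertible. Each step also leaves the matrix exactly uniform on its new
support, so we never need to know how its entries depend on earlier choices.
This removes the virtual demand, the rational functions, the degree estimates
and the case distinction.

From~\cite{zhang} we keep the idea of serving $\Gc'$ first, and the observation
that the datasets missing at a worker outside $\Gc'$ satisfy Hall's condition.
Hall's theorem is also used in~\cite{cheng}. Solving for an encoder column by
column against an MDS matrix is a standard technique~\cite{shortdot,jahani}.
The closest antecedent of our elimination lemma is in matroid theory. Bondy and
Welsh~\cite{bondy} studied when a zero pattern can be changed without changing
its transversal matroid. Marcott~\cite[Sec.~3]{marcott} used row elimination to
show that the generic row spaces of real matrices with a given zero pattern
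depend only on that matroid. Lemma~\ref{lem:elim} is a finite-field version of
such an elimination step that also keeps track of the distribution. Its proof
uses no result about matroids.

\section{Proof of Theorem~\ref{thm:ach}: Achievable Scheme}\label{sec:ach}
\subsection{General structure of the scheme}
Split each $\Csf\Nsf\times\Ksf$ matrix as $\mb B=[\mb B_1;\ldots;\mb B_\Nsf]$,
with $\Csf$ rows for each worker. For $\Hc\subseteq[\Nsf]$, consider the vector
space
\begin{align*}
\Ec(\Hc)=\{\mb B\in\Fa^{\Csf\Nsf\times\Ksf}:\
\mb B_n(.,\Sbar)=\mb 0\ \text{ for all } n\in\Hc\}.
\end{align*}
Its elements would be valid encoding matrices if the workers outside $\Hc$
stored every dataset. Call a position \emph{free} if this definition does not
force it to be zero. A uniform element of $\Ec(\Hc)$ has independent uniform
entries in the free positions. We seek a matrix $\mb E$ with two properties.

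\begin{constraint}[Encodability]\label{con:enc}
$\mb E\in\Ec([\Nsf])$.
\end{constraint}
\begin{constraint}[Decodability]\label{con:dec}
The row space of $\mb E$ contains the rows of $\mb F_1$; equivalently,
$\mb F_1=\mb D\mb E$ for some $\mb D$.
\end{constraint}

We first meet Constraint~\ref{con:dec} within $\Ec(\Gc')$, and then enlarge
$\Gc'$ to $[\Nsf]$ one worker at a time. The following example is only an
illustration and is not needed for the proof.

\begin{example}[$(\Ksf,\Nsf,\Csf)=(8,5,1)$]
Take the assignment of~\cite[Example~1]{zhang},
\begin{align*}
\mb A=\begin{bmatrix}
0&0&0&0&*&*&*&*\\
0&0&0&0&*&*&*&*\\
*&*&*&0&0&0&0&0\\
*&*&*&\boxed{0}&*&\boxed{0}&*&*\\
\boxed{0}&*&*&*&*&*&*&*
\end{bmatrix},
\end{align*}
for which $\Gc'=\{1,2,3\}$, $t=3$ and $\Kc=2$. In $\Ec(\Gc')$ the boxed
positions are free, so every column has at least two free positions. For a
$2\times5$ Vandermonde matrix $\mb V$, we can therefore solve
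$\mb V\mb B=\mb F_1$ one column at a time.

It remains to cancel the boxed entries of $\mb B=(b_{n,k})$. Cancel position
$(4,4)$ with a multiple of row $5$, then $(4,6)$ with a multiple of row $1$,
and finally $(5,1)$ with a multiple of row $3$. The second operation keeps the
zero at $(4,4)$ because $b_{1,4}=0$. The row space never changes, and all that
is required is that the pivots $b_{5,4}$, $b_{1,6}$ and $b_{3,1}$ be nonzero.
\hfill$\square$
\end{example}

In general the cancellation is done by the following lemma, which is proved in
Section~\ref{sub:elim}.

\begin{lem}\label{lem:elim}
Let $\Gc'\subseteq\Hc\subseteq[\Nsf]$ and $n\in[\Nsf]\setminus\Hc$, and let
$\mb B$ be uniform on $\Ec(\Hc)$. There is a matrix $\mb B'$, determined by
$\mb B$, that is uniform on $\Ec(\Hc\cup\{n\})$ and has the same row space as
$\mb B$ with probability at least $1-|\Sbar|/\asf$.
\end{lem}

The scheme has two steps.
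\begin{itemize}
\item \emph{Step 1: factor the task.} Fix a $\Kc\times\Csf\Nsf$ Vandermonde
matrix $\mb V$ on distinct elements of $\Fa$. Any $\Kc$ of its columns form a
basis of $\Fa^{\Kc}$. In $\Ec(\Gc')$ each column has at least
$\Csf(\Nsf-t)\geq\Kc$ free positions, so the linear map
$\mb B\mapsto\mb V\mb B$ sends $\Ec(\Gc')$ onto $\Fa^{\Kc\times\Ksf}$. Choose
$\mb B$ uniformly among the preimages of $\mb F_1$. Since $\mb F_1$ is uniform
and all fibers of this map have the same size, $\mb B$ is uniform on
$\Ec(\Gc')$.
\item \emph{Step 2: eliminate.} Starting from $\mb B$ and $\Hc=\Gc'$, apply
Lemma~\ref{lem:elim} to the workers outside $\Gc'$ in any order, adding each to
$\Hc$ in turn. The output of each application is uniform, so it is a valid
input for the next. Let $\mb E$ be the final matrix.
\end{itemize}

\textbf{Constraint~\ref{con:enc}} always holds, because at the end
$\Hc=[\Nsf]$.

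\textbf{Constraint~\ref{con:dec}} holds whenever no application of the lemma
changes the row space, because $\mb F_1=\mb V\mb B$. The union bound gives the
first inequality in~\eqref{eq:err}. For $n\notin\Gc'$ we have
$(\{n\},\Sbar)\notin\Zc$, that is, $|\Sbar|\leq\Csf(\Nsf-1)$, which gives the
second.

The scheme can be made deterministic by fixing, for each $\mb F_1$, a preimage
for which it succeeds, if there is one. This cannot increase $\varepsilon$.
Theorem~\ref{thm:ach} therefore follows from Lemma~\ref{lem:elim}.

\subsection{Proof of Lemma~\ref{lem:elim}}\label{sub:elim}
Put $s=|\Sbar|$. If $s=0$, take $\mb B'=\mb B$. Otherwise, list the rows of
worker $n$ first and the columns in $\Sbar$ first, and set
\begin{align*}
\mb B=\begin{bmatrix}\mb X&\mb Y\\ \mb U&\mb R\end{bmatrix},\qquad
\mb B'=\begin{bmatrix}\mb 0&\mb Y-\mb X\mb U^{-}\mb R\\ \mb U&\mb R\end{bmatrix}.
\end{align*}
Here $\mb X=\mb B_n(.,\Sbar)$. If $\mb U$ has rank $s$, then $\mb U^-$ is a
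left inverse of $\mb U$, chosen as a function of $\mb U$ alone. Otherwise
$\mb U^-=\mb 0$.

\emph{Distribution.} Since $n\notin\Hc$, the block $\mb Y$ is uniform and
independent of $(\mb X,\mb U,\mb R)$. The same is then true of its translate
$\mb Y-\mb X\mb U^-\mb R$. The rows of the other workers are unchanged, so
$\mb B'$ is uniform on $\Ec(\Hc\cup\{n\})$.

\emph{Row space.} If $\mb U$ has rank $s$, then $\mb B'$ is obtained from
$\mb B$ by subtracting $\mb X\mb U^-[\,\mb U\ \ \mb R\,]$ from the top rows.
This operation preserves the row space.

\emph{Rank of $\mb U$.} Let $\Qc\subseteq\Sbar$, and let $\Gc$ be the set of
all workers that store no dataset in $\Qc$. Then $n\in\Gc$. Since
$n\notin\Gc'$, we have $(\Gc,\Qc)\notin\Zc$, which means
\begin{align*}
|\Qc|\leq\Csf(\Nsf-|\Gc|).
\end{align*}
The workers outside $\Gc$ own $\Csf(\Nsf-|\Gc|)$ rows of $\mb U$, and each of
these rows has a free position in a column of $\Qc$. By
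Theorem~\ref{thm:hall}, some $s$ rows of $\mb U$, suitably ordered, form a
square matrix whose diagonal positions are all free. The choice of rows depends
only on the set of free positions, not on the entries. By
Lemma~\ref{lem:diag}, this square matrix is invertible with probability at
least $1-s/\asf$, and then $\mb U$ has rank $s$.\hfill$\blacksquare$

\begin{rem}[The order of the error]
The order $1/\asf$ in~\eqref{eq:err} cannot be improved in general. Let
$\Csf=1$ and
$\mb A=\left[\begin{smallmatrix}0&*&*\\ *&0&*\end{smallmatrix}\right]$, so that
$t=0$ and $\Kc=2$. If $\mb F_1=\mb D\mb E$ has rank $2$, then $\mb D$ is
invertible, and the first two columns of $\mb F_1$ are multiples of different
columns of $\mb D$. Hence no linear scheme computes a rank-$2$ task whose first
two columns are nonzero and parallel. Such tasks have probability
$(\asf^2-1)(\asf-1)(\asf^2-\asf)/\asf^6=(1-o(1))/\asf$.
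\end{rem}

\begin{rem}[Real coefficients]
It is noted in~\cite{zhang} that their scheme also works over $\mathbb R$. So
does ours, for Lebesgue-almost every $\mb F_1$. Give $\mb B\in\Ec(\Gc')$
independent standard Gaussian free entries, so that $\mb V\mb B$ has an
everywhere positive density. In Lemma~\ref{lem:elim}, read ``has a density''
for ``is uniform'' and let $\mb U^-$ be the pseudoinverse. Translating $\mb Y$
by a function of the other blocks preserves Lebesgue measure, so $\mb B'$ has a
density. The minor supplied by Hall's theorem is a nonzero polynomial in the
free entries, so it vanishes with probability zero. Thus the task $\mb V\mb B$
is computed almost surely.
\end{rem}

\section{Proof of Theorem~\ref{thm:conv}: Converse Bound}\label{sec:conv}
For completeness we give the cut-set argument of~\cite{zhang} in terms of
ranks. If $\Zc$ is empty, then $(\emptyset,[\Ksf])\notin\Zc$ gives
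$\Ksf\leq\Csf\Nsf$, and the claim is just $\Kc\leq\Ksf$.

Otherwise, choose $(\Gc,\Qc)\in\Zc$ with $|\Gc|=\alpha$ and put
$d=\Csf(\Nsf-\alpha)$, so that $d<|\Qc|$. In every scheme $\mb E(.,\Qc)$ has at
most $d$ nonzero rows. Correct decoding therefore forces $\mb F_1(.,\Qc)$ to
have rank at most $d$. If $\Kc>d$, then $\mb F_1(.,\Qc)$ contains a uniform
$(d+1)\times(d+1)$ submatrix, and Lemma~\ref{lem:diag} gives
$\varepsilon\geq1-(d+1)/\asf$. Hence every achievable dimension is at most
$d$.\hfill$\blacksquare$

\section{Extension to Fractional Communication Costs}\label{sec:frac}
Let $\Csf=p/q$ with $p,q$ coprime positive integers. In the fractional model
of~\cite{zhang}, each message is cut into $q$ pieces of equal length, and each
worker sends $p$ linear combinations of the pieces it knows. The task matrix is
uniform of size $q\Kc\times q\Ksf$, where $q\Kc$ is an integer. The parameters
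$\alpha$, $\Gc'$ and $t$ are still defined by~\eqref{eq:Z} and~\eqref{eq:par}.
The next statement contains Propositions~1 and~2 of~\cite{zhang}.

\begin{proposition}[Converse and achievable bounds]
In this model, for any assignment, every achievable dimension is at most
$\min\{\Csf(\Nsf-\alpha),\Ksf\}$. The dimension $\min\{\Csf(\Nsf-t),\Ksf\}$ is
achievable, with $\varepsilon\leq p\Nsf(\Nsf-1)/\asf$ whenever
$\asf\geq p\Nsf$.
\end{proposition}
\begin{proof}
As in~\cite{zhang}, regard the pieces as messages. This gives a
$(q\Ksf,\Nsf,p)$ system with task dimension $q\Kc$, in which every column of
$\mb A$ is repeated $q$ times. Let $\widetilde\Zc$ be its family~\eqref{eq:Z}.
For a set $\Gc$ of workers, let $z(\Gc)$ be the number of datasets stored by no
worker in $\Gc$. Then $\Gc$ occurs in a pair of $\Zc$ exactly when
$z(\Gc)>\Csf(\Nsf-|\Gc|)$, and in a pair of $\widetilde\Zc$ exactly when
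$qz(\Gc)>p(\Nsf-|\Gc|)$. These conditions are equivalent, so both systems have
the same $\alpha$, $\Gc'$ and $t$. Apply Theorems~\ref{thm:conv}
and~\ref{thm:ach} to the new system and divide the dimensions by $q$.
\end{proof}

\section{Conclusions}
For uniformly random tasks over large fields, the achievable bound
of~\cite{zhang} follows from a Vandermonde factorization and one elimination
step, repeated for each worker outside $\Gc'$. The proof covers every
assignment and both integer and fractional costs. For integer costs, a field of
size at least $\Csf\Nsf^2/\delta$ suffices for error probability at most
$\delta\in(0,1)$. The gap between the achievable and converse bounds when
$t>\alpha$ is not addressed here.

\end{document}
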